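# Analyzing Linear Thompson Sampling with a Reflected Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Thompson sampling takes one line to state, yet its frequentist analysis has several layers. Existing proofs for general action sets truncate the sample, bound its probability of optimism from below, and transfer that bound to pessimistic draws. We give a proof with none of these steps. We weight the instantaneous regret so that the sampling density is added to its mirror image about the true parameter. The weight is at least one, so the regret can only increase, and the optimal action cancels by symmetry. Markov's inequality for a single product then sums the rounds. This proves the $\widetilde O(d^{3/2}\sqrt n)$ theorem of Jin et al. (2026) for the FABLE policy, both with high probability and in expectation, with the same algorithm and assumptions. The constants are explicit, and no result from the bandit literature is assumed.

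## 1 Introduction

In a linear bandit, regret depends on two actions, the one played and the best one, while feedback concerns only the first. An assistant that answers without searching the web, for example, may learn nothing about whether its user would have preferred a search. Jin et al. (2026) address such choices with FABLE, a Thompson sampler with known score offsets, an informed Gaussian initialization, and a feasible set that changes between rounds. Their main theorem bounds its regret against the best feasible action by $\widetilde O(d^{3/2}\sqrt n)$.

Any proof must deal with the sampling error along the best action. The error along the played action is harmless, because playing an action reduces its posterior variance. The best action may go unplayed for a long time. Existing analyses handle it indirectly: they show that the sample overestimates its value with constant probability, and then charge all other draws to these optimistic ones.

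The problem would vanish if the sample were centered at the true parameter, since the error along any fixed action would then have mean zero. **Reflection** produces this centering within the analysis. Regret is nonnegative, so adding mass to the sampling law can only increase its integral. We add the mirror image of that law, which makes the total symmetric about the true parameter.

The proof has three steps, of which the first and third are our contribution.

- **One round.** Reflection and Cauchy–Schwarz bound the expected regret in terms of the posterior variance of the played action.
- **The posterior mean.** A known supermartingale keeps the mean close enough to the truth that the reflection has constant cost. We include its short derivation.
- **All rounds.** Regret is compared directly with the growth of the posterior precision determinant, using one application of Markov's inequality.

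## 2 Related Work

**Proofs through optimism.** Agrawal and Goyal (2013) obtained the $\widetilde O(d^{3/2}\sqrt n)$ rate by dividing actions into saturated and unsaturated ones, and Jin et al. (2026) adapt their argument. Abeille and Lazaric (2017) replace this division with convexity of the optimal value and conditioning on an optimistic draw. Janz, Litvak, and Szepesvári (2024) recast that proof as a general theorem. For generalized linear bandits, Perneczky, Abeille, and Janz (2026) combine optimism with the Gaussian Poincaré inequality. The table lists what each route uses beyond a confidence ellipsoid, which all of them need.

| Proof | Tail event for the sample | Probability of optimism | Passage to the played action | Sum over rounds |
|---|---|---|---|---|
| Jin et al. | yes | yes | least uncertain unsaturated action | Azuma twice, elliptical potential |
| Abeille–Lazaric; Janz et al. | yes | yes | convexity, conditioned draw | martingale concentration, elliptical potential |
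| Perneczky et al. | yes | yes | Cantelli, Poincaré | Azuma, Freedman, elliptical potential |
| This paper | no | no | one weight, Cauchy–Schwarz | Markov, determinant identity |

**Avoiding optimism.** Abeille, Janz, and Pike-Burke (2025) dispense with forced optimism on smooth, strongly convex action sets. Kitamura, Liu, and Szepesvári (2026) simplify the analysis by changing the algorithm to use absolute perturbations. They also control the perturbation through its second moment, as we do.

The closest idea appears in Gopalan (2026). For samplers whose mean is frozen between refresh times, that paper starts from the identity behind our inequality (3) and reflects the sampling mean about the true parameter. It then cancels the error along the optimal action using convexity, and controls the remaining terms by Gaussian comparison across stages. We instead use the reflected law as a weight within a single round. This applies to the unmodified sampler with arbitrary, changing feasible sets.

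**Information ratios and mixtures.** Our one-round bound has the form of the Bayesian information-ratio bounds of Russo and Van Roy (2016), but holds for a fixed parameter. Linearizing such a bound with a free parameter is standard; see Zhang (2022).

The confidence step is the method of mixtures (de la Peña, Klass, and Lai 2004; Abbasi-Yadkori, Pál, and Szepesvári 2011). We write it as a prior–posterior ratio (Waudby-Smith and Ramdas 2020; see Kirschner et al. 2025 for linear regression) and claim no novelty for it. The telescoping determinant in our last step is the one underlying the elliptical potential lemma (Abbasi-Yadkori, Pál, and Szepesvári 2011).

## 3 Comparing the Played and Optimal Actions

### 3.1 Gaussian Sampling with Known Offsets

At round $t$ the learner receives a subset $\mathcal A_t$ of a finite action catalog. Each $a\in\mathcal A_t$ has a feature vector $x_t(a)\in\mathbb R^d$ and a known offset $\bar b_t(a)$. Its mean reward is

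$$f_t(a)=\bar b_t(a)+x_t(a)^\top\theta_\star ,$$

where $\theta_\star$ is fixed and unknown.

Let $(\mathcal F_t)$ be the filtration describing what is known just before each sample is drawn. It includes past actions and rewards and the current features and offsets. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|v\|_\Lambda^2=v^\top\Lambda v$.

The algorithm starts from $\Lambda_1=\Lambda_0=\Sigma_0^{-1}$ and $h_1=\Lambda_0\mu_0$, for a given initialization $\mathcal N(\mu_0,\Sigma_0)$. With $\Sigma_t=\Lambda_t^{-1}$ and $\mu_t=\Sigma_th_t$, it draws and plays

$$\widetilde\theta_t\mid\mathcal F_t\sim\mathcal N(\mu_t,\nu_t^2\Sigma_t),\qquad 
a_t\in\operatorname*{arg\,max}_{a\in\mathcal A_t}\big[\bar b_t(a)+x_t(a)^\top\widetilde\theta_t\big].\tag{1}$$

A fixed catalog order breaks ties. After observing $y_t$, it sets $x_t=x_t(a_t)$ and $\widetilde y_t=y_t-\bar b_t(a_t)$, and updates

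$$\Lambda_{t+1}=\Lambda_t+x_tx_t^\top,\qquad h_{t+1}=h_t+x_t\widetilde y_t.\tag{2}$$

### 3.2 Removing the Optimal Action

Let $a_t^\star$ be the first maximizer of $f_t$ in $\mathcal A_t$, and put

$$x_t^\star=x_t(a_t^\star),\qquad \Delta_t=f_t(a_t^\star)-f_t(a_t),\qquad R_n=\sum_{t=1}^n\Delta_t .$$

The score maximized in (1) equals $f_t(a)+x_t(a)^\top(\widetilde\theta_t-\theta_\star)$. Comparing its values at $a_t$ and $a_t^\star$ gives

$$0\le\Delta_t\le(x_t-x_t^\star)^\top(\widetilde\theta_t-\theta_\star).\tag{3}$$

This is the only property of the selection rule that we use. The vector $x_t^\star$ is determined before the draw. It therefore drops out if we average (3) against a weight $w\ge1$ satisfying $\mathbb E_t[w\,(\widetilde\theta_t-\theta_\star)]=0$. Reflection supplies such a weight.

## 4 Theoretical Results

### 4.1 Assumptions

The hypotheses are those of Jin et al. (2026), including their normalization of the noise scale to one. When the features are redundant, they select a particular representative $\theta_\star$. Our proof applies to any representative satisfying the assumptions.

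**Assumption 1 (Sub-Gaussian feedback).** We have $f_t(a)\in[-1,1]$ for all $t$ and $a\in\mathcal A_t$. The noise $\varepsilon_t=y_t-f_t(a_t)$ is centered given $\mathcal F_t^{\rm act}=\sigma(\mathcal F_t,\widetilde\theta_t,a_t)$ and satisfies

$$\mathbb E[e^{u\varepsilon_t}\mid\mathcal F_t^{\rm act}]\le e^{u^2/2}\qquad(u\in\mathbb R).$$

**Assumption 2 (Features and initialization).** There are constants $L_x,\lambda_0,R_b>0$ such that, for all $t$ and $a\in\mathcal A_t$,

$$\|x_t(a)\|_2\le L_x,\qquad \Lambda_0\succeq\lambda_0I_d,\qquad\|\theta_\star-\mu_0\|_{\Lambda_0}\le R_b .$$

**Assumption 3 (Predictable feasibility).** Each $\mathcal A_t$ is nonempty and $\mathcal F_t$-measurable.

### 4.2 Regret against the best feasible action

**Theorem 1 (Theorem 1 of Jin et al. 2026, with explicit constants).** *Let Assumptions 1–3 hold, let $n\ge2$ and $\delta\in(0,1/2]$, and run (1)–(2) with $\nu_t=\sqrt{9d\log(t/\delta)}$. Define*

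$$\rho=1+\frac{L_x^2}{\lambda_0},\qquad \kappa^2=\frac{3+R_b^2/d+\log\rho}{6},$$

$$H=\rho\,e^{4\kappa^2}(d+9\kappa^2)\,\nu_n^2,\qquad B=d\log(\rho n)+\log\frac2\delta .$$

*With probability at least $1-\delta$,*

$$R_n\le2\sqrt{n(H+2)B}\le C\,d^{3/2}\sqrt n\,\log(n/\delta).\tag{4}$$

*For $\delta=n^{-2}$ we also have $\mathbb E[R_n]\le 3C\,d^{3/2}\sqrt n\log n+2/n$. The constant $C$ depends only on $L_x^2/\lambda_0$ and $R_b$.*

Appendix A contains the whole proof. Appendix B comments on the constant.

## 5 Conclusion

The regret guarantee of FABLE follows from inequality (3), a reflected Gaussian, and a comparison of regret with determinant growth. Offsets and changing feasible sets require no separate treatment. Taking $\bar b_t=0$, $\mu_0=0$ and $\Lambda_0=I_d$ gives the same proof for ordinary linear Thompson sampling with this sampling scale. The argument simplifies the known guarantee and leaves its exponents in $d$ and $n$ unchanged.

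## Appendix A: Proof of Theorem 1

Besides the Cauchy–Schwarz and Markov inequalities, we use two textbook facts.

- **Determinant identity.** If $\Lambda\succ0$, then $\det(\Lambda+xx^\top)=(1+x^\top\Lambda^{-1}x)\det\Lambda$.
- **Ville's inequality** (Ville 1939). A nonnegative supermartingale with $M_1=1$ satisfies $\Pr(\sup_tM_t\ge c)\le1/c$ for every $c>0$.

*Proof.* Put

$$s_t^2=x_t^\top\Sigma_tx_t,\qquad q_t=\frac{s_t^2}{1+s_t^2},\qquad D_t=\frac{\det\Lambda_t}{\det\Lambda_0}.$$

Assumption 2 gives $s_t^2\le\rho-1$ and $x_tx_t^\top\preceq(\rho-1)\Lambda_0$, so $\Lambda_{t+1}\preceq\rho t\Lambda_0$. Hence

$$s_t^2\le\rho q_t,\qquad D_t\le D_{t+1}=\prod_{i=1}^t(1+s_i^2)\le(\rho t)^d.\tag{5}$$

Define the event $G_t=\{\|\mu_t-\theta_\star\|_{\Lambda_t}\le\kappa\nu_t\}\in\mathcal F_t$, and let $r_t=\Delta_t\mathbf 1_{G_t}\in[0,2]$.

**Reflecting the sample.** Fix $t\le n$, condition on $\mathcal F_t$, and suppose that $G_t$ holds. Then

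$$Z=\nu_t^{-1}\Lambda_t^{1/2}(\widetilde\theta_t-\theta_\star)\sim\mathcal N(m,I_d)\quad\text{with}\quad\|m\|_2\le\kappa .$$

Let $p_m$ denote the density of $\mathcal N(m,I_d)$, and set $w(z)=1+e^{-2m^\top z}$. Completing the square gives

$$w\,p_m=p_m+p_{-m},\qquad w^2p_m=p_m+2p_{-m}+e^{4\|m\|_2^2}\,p_{-3m}.$$

Write $w=w(Z)$. The first identity gives $\mathbb E_t[wZ]=m-m=0$, and so $\mathbb E_t[w\,(\widetilde\theta_t-\theta_\star)]=0$. The second gives

$$\mathbb E_t\big[w^2\|Z\|_2^2\big]=3(d+\|m\|_2^2)+e^{4\|m\|_2^2}(d+9\|m\|_2^2)\le4e^{4\kappa^2}(d+9\kappa^2).$$

Multiply (3) by $w\ge1$ and take expectations. The term containing the $\mathcal F_t$-measurable vector $x_t^\star$ vanishes. Since $|x_t^\top(\widetilde\theta_t-\theta_\star)|\le\nu_ts_t\|Z\|_2$, Cauchy–Schwarz yields

$$\mathbb E_t[\Delta_t]\le\mathbb E_t[w\Delta_t]\le\mathbb E_t\big[w\,x_t^\top(\widetilde\theta_t-\theta_\star)\big]\le\nu_t\sqrt{\mathbb E_t[s_t^2]\;\mathbb E_t\big[w^2\|Z\|_2^2\big]}.$$

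Using $s_t^2\le\rho q_t$ and $\nu_t\le\nu_n$, we obtain

$$\mathbb E_t[r_t]\le2\sqrt{H\,\mathbb E_t[q_t]}.\tag{6}$$

This also holds outside $G_t$, where the left side is zero.

**Locating the posterior mean.** Let $\pi_t$ be the density of $\mathcal N(\mu_t,\Sigma_t)$, and let $M_t=\pi_1(\theta_\star)/\pi_t(\theta_\star)$. The update (2) says that $\pi_{t+1}(\theta)\propto\pi_t(\theta)\,e^{-(\widetilde y_t-x_t^\top\theta)^2/2}$. With $u_\theta=x_t^\top(\theta-\theta_\star)$ we have $\widetilde y_t-x_t^\top\theta=\varepsilon_t-u_\theta$, and therefore

$$\frac{\pi_{t+1}(\theta)}{\pi_{t+1}(\theta_\star)}=\frac{\pi_t(\theta)}{\pi_t(\theta_\star)}\,e^{u_\theta\varepsilon_t-u_\theta^2/2}.$$

Integrating over $\theta$ gives $M_{t+1}=M_t\int\pi_t(\theta)\,e^{u_\theta\varepsilon_t-u_\theta^2/2}\,d\theta$. By Assumption 1 and Tonelli's theorem, $\mathbb E[M_{t+1}\mid\mathcal F_t^{\rm act}]\le M_t$. Thus $(M_t)$ is a nonnegative $(\mathcal F_t)$-supermartingale with $M_1=1$.

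By Ville's inequality, with probability at least $1-\delta/2$ we have $M_t\le2/\delta$ for all $t$. On that event, the formula for the Gaussian density and (5) give

$$\begin{aligned}
\|\mu_t-\theta_\star\|_{\Lambda_t}^2
&=\|\mu_0-\theta_\star\|_{\Lambda_0}^2+\log D_t+2\log M_t\\
&\le\big(R_b^2+d\log\rho\big)+\big(d\log t+2\log(2/\delta)\big).
\end{aligned}$$

Because $\delta\le1/2$, we have $\nu_t^2\ge9d\log2\ge6d$, so the first bracket is at most $(R_b^2/d+\log\rho)\,\nu_t^2/6$. The second is at most $4d\log(t/\delta)\le\nu_t^2/2$. These two bounds sum to $\kappa^2\nu_t^2$, so

$$\Pr\Big(\bigcap_{t\ge1}G_t\Big)\ge1-\frac\delta2.\tag{7}$$

**Multiplying over rounds.** Fix $\eta>0$. We have

$$\frac{1+\eta r_t}{1+s_t^2}=(1+\eta r_t)(1-q_t)\le1+\eta r_t-q_t .$$

By (6) and the inequality $2ab-b^2\le a^2$,

$$\mathbb E_t\left[\frac{1+\eta r_t}{1+s_t^2}\right]\le1+2\eta\sqrt{H\,\mathbb E_t[q_t]}-\mathbb E_t[q_t]\le1+\eta^2H .$$

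The round-$t$ ratio is positive and $\mathcal F_{t+1}$-measurable. The tower property and (5) therefore give

$$\mathbb E\left[\frac{1}{D_{n+1}}\prod_{t=1}^n(1+\eta r_t)\right]\le e^{n\eta^2H}.$$

By Markov's inequality and $D_{n+1}\le(\rho n)^d$, with probability at least $1-\delta/2$,

$$\sum_{t=1}^n\log(1+\eta r_t)\le B+n\eta^2H .$$

Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$, and $r_t\le2$, the left side is at least $\eta\sum_tr_t-2n\eta^2$. The deterministic choice $\eta=\sqrt{B/(n(H+2))}$ gives

$$\sum_{t=1}^nr_t\le\frac B\eta+n\eta(H+2)=2\sqrt{n(H+2)B}.$$

On the event in (7), this sum equals $R_n$. A union bound proves the first inequality in (4).

For the second, note that $\kappa^2\le(3+R_b^2+\log\rho)/6$. Hence $H+2=O(d^2\log(n/\delta))$ and $B=O(d\log(n/\delta))$, with constants depending only on $\rho$ and $R_b$.

Finally, $R_n\le2n$ always. When $\delta=n^{-2}$, we have $\log(n/\delta)=3\log n$, and the exceptional event adds at most $2/n$ to $\mathbb E[R_n]$. $\square$

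## Appendix B: Dependence on the Fixed Constants

**Remark 1 (A shorter reflection).** The bound (4) contains the factor $e^{2\kappa^2}$. At the same ratio $\kappa$ of confidence radius to sampling scale, proofs through optimism pay the reciprocal of a Gaussian tail probability, which is $e^{\kappa^2/2}$ up to a polynomial in $\kappa$. The theorem of Jin et al. suppresses such constants, but reflection also attains the smaller exponent.

For $\tau\in(0,1]$, use the weight $w=1+\tau^{-1}p_{-\tau m}/p_m$. Again $w\ge1$ and $\mathbb E_t[wZ]=0$, while

$$w^2p_m=p_m+2\tau^{-1}p_{-\tau m}+\tau^{-2}e^{(1+\tau)^2\|m\|_2^2}\,p_{-(1+2\tau)m}.$$

Taking $\tau=1/(1+\kappa^2)$ gives

$$\mathbb E_t\big[w^2\|Z\|_2^2\big]\le(1+\tau^{-1})^2e^{(1+\tau)^2\kappa^2}(d+9\kappa^2)\le(2+\kappa^2)^2e^{\kappa^2+3}(d+9\kappa^2).$$

Theorem 1 therefore also holds with $e^{4\kappa^2}$ replaced by $\tfrac14(2+\kappa^2)^2e^{\kappa^2+3}$ in the definition of $H$.
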